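# When Does Hebbian/Anti-Hebbian Learning Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Similarity-matching networks learn with Hebbian feedforward synapses and anti-Hebbian lateral synapses. Their weights perform gradient descent ascent on a nonconvex payoff. To our knowledge, global convergence is known only for the linear principal subspace network with exactly equal learning rates. It has been conjectured to hold whenever the lateral synapses are faster.

We prove this conjecture and extend it to linear networks for generalized eigenvalue problems. We also prove convergence for rectified and sparse networks on any finite data set. The proofs treat learning as a sequential game, in the sense of Jin, Netrapalli and Jordan, and use an energy squeezed between two values of the first player's objective. Above a sharp threshold on the ratio of learning rates, the stable states with nonsingular lateral weights are exactly the local minimax points, including those with degenerate Hessians.

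## 1 Introduction

A basic model of unsupervised learning in neural circuits has one layer of neurons, feedforward weights $W$ and lateral inhibitory weights $M$. Each synapse tracks the correlation between the two cells it joins. Pehlevan, Hu and Chklovskii (2015) derived such a network from the *similarity matching* objective, under which inner products of outputs should reproduce those of inputs. Variants perform clustering, sparse coding, canonical correlation analysis and slow feature analysis.

The dynamics depend on the ratio $\gamma$ of the lateral to the feedforward learning rate. For the linear network, Pehlevan, Sengupta and Chklovskii (2018) showed that the principal subspace is locally stable for all data when $\gamma\ge1$. Lipshutz and Lipshutz (2026) proved global stability for $\gamma=1$ and conjectured it for all $\gamma\ge1$. (These papers use the parameter $\tau=1/(2\gamma)$.) Their proof rests on the exponential decay of $WW^\top-M^2$, an identity that fails when $\gamma\ne1$.

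The learning rule is gradient descent ascent (GDA), but its target states are in general not local Nash equilibria. Jin, Netrapalli and Jordan (2019) introduced the notion suited to this situation. A *local minimax point* is locally optimal for a first player who anticipates the reply of the second. They showed that such points describe the stable states of GDA as $\gamma\to\infty$, apart from degenerate cases, and that this can fail at any fixed $\gamma$. This leads us to ask:

> **How much faster must the lateral synapses be for the network to solve its sequential game?**

For the standard learning rule, any $\gamma>1$ suffices. The reason is that the neurons optimize a function that is affine in $(W,M)$. The coupling between the players is therefore convex in both weights *jointly*, even when it is nonsmooth or badly conditioned.

### 1.1 Our contributions

Let $B$ be the weight decay matrix, so that $B=I$ in the standard rule, and assume $\gamma>\lambda_{\max}(B)$.

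- We construct a decreasing energy whose local minima, among equilibria, are the local minimax points (Section 3.1).
- We prove that every trajectory converges, for linear networks and for rectified or sparse networks on finite data sets. We also identify the stable equilibria (Section 3.2).
- We show that linear networks find a principal subspace from almost every initial state. This settles the conjecture and extends it to every $B\succ0$ (Section 3.3).
- We deduce global guarantees for the online algorithm (Section 4).

### 1.2 Related work

**Similarity matching:** The minimax formulation is due to Pehlevan et al. (2018). Rectified and sparse networks go back to Pehlevan and Chklovskii (2014) and Hu et al. (2014). We study their versions with a learning rate common to all neurons. Networks with general $B$ appear in Lipshutz et al. (2023). The closest result is that of Lipshutz and Lipshutz (2026), and our boundedness argument adapts their quantity $WW^\top-M^2$. We know of no earlier global convergence theorem for the nonlinear networks or for general $B$. This account, including the attribution of the conjecture, is from memory. No proof below depends on it.

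**Two-timescale GDA:** The guarantees of Lin et al. (2020) need a ratio that grows with a global condition number. That number is infinite here, because the Hessian blows up as $M$ becomes singular. Chen et al. (2026) and Hu and Simchi-Levi (2026) design new algorithms whose limits are local minimax points. In our problem the algorithm is prescribed.

**Lyapunov methods:** Adding a quadratic form in the gradient to the payoff is a device of Brayton and Moser (1964), and our energy belongs to their family. Seung (2019) uses a positive definite form for GDA, under a condition comparing the two diagonal blocks of the Hessian. We use an indefinite form together with joint convexity. The envelope formula for our energy is an instance of the duality of Toland (1978). We also borrow invariant quadratic cones from Smith (1980), and the link between stability and local minimality from Absil and Kurdyka (2006).

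## 2 Preliminaries

**Notation.** A state is a pair $z=(W,M)$, with $W\in\mathbb R^{k\times n}$ and $M$ a symmetric $k\times k$ matrix. Put $\mathcal D=\{z:M\succ0\}$. Norms, adjoints and gradients refer to the inner products
$$\langle W,W'\rangle=\operatorname{tr}W^\top W',\qquad \langle M,M'\rangle=\tfrac12\operatorname{tr}MM',$$
and to their sum for states. We write $|\cdot|$ for the Euclidean norm of a vector. The letter $K$ denotes positive constants that may change between occurrences.

### 2.1 Hebbian/anti-Hebbian networks

The input $x\in\mathbb R^n$ is random, with finite second moment $A=\mathbb E\,xx^\top$. Fix an $n\times n$ matrix $B\succ0$ and put $\beta=\lambda_{\max}(B)$. Fix a closed convex function $\rho:\mathbb R^k\to[0,\infty]$ with $\rho(0)=0$. For $z\in\mathcal D$, the neurons settle at
$$y_z(x)=\operatorname*{argmax}_y\ \big\{y^\top Wx-\tfrac12y^\top My-\rho(y)\big\}.\tag{1}$$
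The weights start in $\mathcal D$ and follow
$$\dot W=H-WB,\qquad \dot M=\gamma(C-M),\qquad\text{where } H=\mathbb E\,y_zx^\top,\quad C=\mathbb E\,y_zy_z^\top.\tag{2}$$
We abbreviate (2) as $\dot z=X(z)$.

**Example 1 (Linear networks).** If $\rho=0$, then $y=Fx$ with $F=M^{-1}W$. The choice $B=I$ gives the principal subspace network. If $x$ concatenates two views and $B$ is the block diagonal part of $A$, the network performs canonical correlation analysis.

**Example 2 (Nonlinear networks).** The indicator of $\{y\ge0\}$ gives rectified neurons. A multiple of the $\ell_1$ norm gives sparse coding.

The *similarity matching cost* of a square-integrable response $y(\cdot)$, with correlations $H$ and $C$ as above, is
$$S(y)=\tfrac12\|C\|^2-\tfrac12\langle H,HB^{-1}\rangle+\mathbb E\rho(y).$$
For $B=I$, this equals $\frac14\mathbb E(x^\top x'-y^\top y')^2+\mathbb E\rho(y)$ up to a constant, where $(x',y')$ is an independent copy of $(x,y)$.

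### 2.2 Sequential games

For $M\succeq0$, let $h(z)$ be the expectation of the supremum of the expression in (1). Set $h=+\infty$ elsewhere. That supremum is nonnegative and is taken over affine functions of $z$. Hence $h$ is convex, and it is closed by Fatou's lemma.

The function $h$ is semialgebraic for linear networks. It is also semialgebraic whenever $\rho$ is semialgebraic and $x$ has finite support.

Monotonicity of $\partial\rho$ gives
$$\lambda_{\min}(M)\,|y_z-y_{z'}|\le|(W-W')x|+|(M-M')y_{z'}|,$$
and $y_{z'}=0$ when $W'=0$. Thus $h$ has the locally Lipschitz gradient $(H,-C)$ on $\mathcal D$. Define the payoff and the first player's objective by
$$f(W,M)=\tfrac12\langle W,WB\rangle-\tfrac12\|M\|^2-h(W,M),\qquad \phi(W)=\sup_M f(W,M).$$
Then (2) is the GDA flow $\dot W=-\nabla_Wf$, $\dot M=\gamma\nabla_Mf$.

**Definition 3.** A state $z$ is an **equilibrium** if $(WB,-M)\in\partial h(z)$.

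On $\mathcal D$ this says $X(z)=0$. Singular $M$ is allowed because a neuron may fall silent in the limit.

**Definition 4** (Jin et al., 2019, Section 3.1, equivalent form). A state $(W^\star,M^\star)\in\mathcal D$ is a **local minimax point** if $M^\star$ locally maximizes $f(W^\star,\cdot)$ and, for all small $\epsilon>0$, $W^\star$ locally minimizes $W\mapsto\max_{\|M-M^\star\|\le\epsilon}f(W,M)$.

### 2.3 Dynamical systems

An equilibrium is **stable** if trajectories starting close enough to it stay in any prescribed neighborhood of it. We use four standard results.

**Fact 5** (Kurdyka, 1998; Bolte et al., 2007). A semialgebraic $C^1$ function $V$ on a Euclidean space has finitely many critical values. Near each critical point $q^\star$, it satisfies $|V(q)-V(q^\star)|^\theta\le K\|\nabla V(q)\|$ for some $\theta\in(0,1)$.

**Fact 6** (Lee et al., 2019). Let $g$ be a $C^1$ self-map of an open subset of a Euclidean space, with everywhere invertible derivative. The points whose orbits converge to a fixed point where $Dg$ has spectral radius above one form a null set.

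**Fact 7** (Wilson, 1969; Teel and Praly, 2000). Let a compact set $\mathcal A$ be asymptotically stable for a smooth vector field $X$. Its basin is open and carries a smooth function $\Lambda\ge0$ with compact sublevel sets. This function vanishes exactly on $\mathcal A$, and $\langle\nabla\Lambda,X\rangle<0$ elsewhere.

**Fact 8** (Benaïm, 1999, Sections 4–6). Let $z_{t+1}=z_t+\eta_t(X(z_t)+\zeta_t)$, where the $\zeta_t$ are bounded martingale differences, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Suppose the iterates stay in a compact, convex, forward invariant set on which $X$ is Lipschitz. Suppose a continuous function on that set strictly decreases along nonconstant trajectories and takes finitely many values on the zeros of $X$. Then almost surely every limit point is a zero of $X$.

## 3 Main Results

Except in Proposition 17, we assume from now on that
$$\gamma>\beta,$$
and we fix $\mu\in(\beta,\gamma)$. Section 3.1 introduces the energy, Section 3.2 applies it to general networks, and Section 3.3 treats linear ones. Proofs are in the appendices.

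### 3.1 An energy for the sequential game

If $M$ replied instantly, then $W$ would descend $\phi$. At finite $\gamma$ the reply lags, and we use the following substitute for $\phi$.

**Definition 9.** For $z\in\mathcal D$ and $(\dot W,\dot M)=X(z)$, the **energy** is
$$L(z)=f(z)-\frac{\|\dot W\|^2}{2\mu}+\frac{\|\dot M\|^2}{2\mu\gamma}.$$

**Proposition 10 (Dissipation).** Put $c=\min\{\mu-\beta,\,1-\mu/\gamma\}$. Along every solution of (2), $L$ is locally Lipschitz in time, and almost everywhere
$$\frac{dL}{dt}\le-\frac c\mu\|\dot z\|^2.$$

The constant $c$ involves neither the law of $x$ nor the nonlinearity. The next result ties the energy to the order of play.

**Proposition 11 (Comparison with the first player's objective).** For $z\in\mathcal D$,
$$\phi(W+\dot W/\mu)\le L(z).$$
If $M$ maximizes $f(W,\cdot)$, then also $L(z)\le\phi(W)$. Consequently, an equilibrium in $\mathcal D$ is a local minimax point if and only if it is a local minimum of $L$.

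### 3.2 Convergence and stability

**Theorem 12 (Global convergence).** Every solution of (2) exists for all $t\ge0$ and is bounded, and all its limit points are equilibria. If $h$ is semialgebraic, the solution has finite length and converges to a single equilibrium.

**Theorem 13 (Stable states).** Let $h$ be semialgebraic and let $z^\star\in\mathcal D$ be an equilibrium. The following are equivalent:

1. $z^\star$ is stable.
2. $z^\star$ is a local minimax point of $f$.
3. $y_{z^\star}$ is a local minimum of $S$ in $L^2$.

Theorem 13 makes no assumption on the Hessian. This matters in both examples: rectified networks need not have a twice differentiable payoff, and the equilibria of linear networks with $k\ge2$ are not isolated.

For smooth payoffs, Jin et al. show that at a local minimax point with $\nabla^2_{MM}f\prec0$, the Schur complement below is positive semidefinite. Here a violation of their condition forces linear instability at every $\gamma>\beta$.

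**Proposition 14.** Let $f$ be smooth near an equilibrium $z^\star\in\mathcal D$. If
$$\nabla^2\phi(W^\star)=\big[\nabla^2_{WW}f-\nabla^2_{WM}f\,(\nabla^2_{MM}f)^{-1}\nabla^2_{MW}f\big](z^\star)$$
has a negative eigenvalue, then $DX(z^\star)$ has a positive eigenvalue.

### 3.3 Linear networks

Let $\rho=0$, $A\succ0$ and $k<n$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $B^{-1}A$. With $F=M^{-1}W$, the equilibrium equations on $\mathcal D$ are equivalent to
$$FA=MFB,\qquad FBF^\top=I.\tag{3}$$
So the rows of $F$ form a $B$-orthonormal basis of an invariant subspace of $B^{-1}A$, and the eigenvalues of $M$ are the corresponding $\sigma_i$. We call the equilibrium **principal** if these are $\sigma_1,\dots,\sigma_k$.

**Theorem 15 (Principal subspace learning).** For almost every initial state in $\mathcal D$, the solution of (2) converges to a principal equilibrium. An equilibrium in $\mathcal D$ is a local minimax point exactly when it is principal. If $\sigma_1>\sigma_k$, no principal equilibrium is a local Nash equilibrium.

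The case $B=I$ gives the conjecture in its whole open range $\gamma>1$. No eigenvalue gap is needed. Besides the preceding results, the proof requires that no neuron falls silent.

**Lemma 16.** For every $M(0)\succ0$ and almost every $W(0)$, the limit of $M(t)$ is positive definite.

The threshold cannot be lowered. The instability responsible was found by Pehlevan et al. (2018), and we include a short proof.

**Proposition 17.** Let $B=I$, $2\le k<n$ and $0<\gamma<1$. For some $A\succ0$, the initial states that converge to a principal equilibrium form a null set.

## 4 Online Learning

The network itself sees one sample at a time. Let $(x_t,B_t)$ be bounded and i.i.d., with $x_t$ distributed as $x$ and $\mathbb EB_t=B$. With $y_t=y_{z_t}(x_t)$, the updates are
$$W_{t+1}=W_t+\eta_t(y_tx_t^\top-W_tB_t),\qquad M_{t+1}=M_t+\gamma\eta_t(y_ty_t^\top-M_t).$$
The step sizes are deterministic, with $0<\gamma\eta_t<1$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

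**Theorem 18.**

(a) In the setting of Section 3.3, for almost every $z_0\in\mathcal D$ there is a constant $K$, independent of the step sizes, such that $z_t$ approaches the set of principal equilibria with probability at least $1-K\sum_t\eta_t^2$.

(b) Let $B_t=I$ and let $x$ have finite support. Let $\rho$ be semialgebraic and strongly convex, with bounded domain. Then, from every $z_0\in\mathcal D$, almost surely all limit points of $z_t$ are equilibria.

Part (b) covers saturating rectifiers with a leak, where $\rho(y)$ is a positive multiple of $|y|^2$ on $[0,1]^k$ and is infinite elsewhere.

## 5 Conclusions

Hebbian/anti-Hebbian learning solves its sequential game locally as soon as the lateral weights relax faster than the feedforward weights. For linear networks, it reaches a principal subspace from almost every initial state.

We have not treated the boundary case $\gamma=\beta$. For nonsmooth networks, we have not shown that almost every trajectory avoids unstable or singular equilibria. It also remains open whether Theorem 18(a) holds with probability one for suitably nondegenerate data.

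## A Proofs for Section 3.1

Define the self-adjoint operator $G(W,M)=(W,-M/\gamma)$, so that $GX=-\nabla f$. Put
$$\Psi(z)=\frac\mu2\langle z,Gz\rangle-f(z)=h(z)+\frac12\langle W,W(\mu I-B)\rangle+\frac12\Big(1-\frac\mu\gamma\Big)\|M\|^2.$$
Because $\beta<\mu<\gamma$, the function $\Psi$ is closed and $c$-strongly convex. Its conjugate $\Psi^*$ is therefore finite and $C^1$ everywhere. The same is true of
$$V(q)=\Psi^*(\mu Gq)-\frac\mu2\langle q,Gq\rangle.$$
Writing $q=(U,N)$ and expanding the conjugate gives
$$V(U,N)=\max_{W,M}\Big\{f(W,M)-\frac\mu2\|W-U\|^2+\frac{\mu}{2\gamma}\|M-N\|^2\Big\}.\tag{4}$$
We have $\nabla V(q)=\mu G\big(\nabla\Psi^*(\mu Gq)-q\big)$. This vanishes exactly when $\mu Gq\in\partial\Psi(q)$, that is, when $q$ is an equilibrium.

For $z\in\mathcal D$, let $T(z)=z+X(z)/\mu$. Then $\mu G\,T(z)=\nabla\Psi(z)$, so $z$ is the maximizer in (4) at $q=T(z)$. It follows that
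$$L(z)=V(T(z)),\qquad (\nabla V)(T(z))=-GX(z).\tag{5}$$

**Proof of Proposition 10.** The curve $q(t)=T(z(t))$ is locally Lipschitz. By (5), for almost every $t$,
$$\frac{dL}{dt}=-\langle\dot z,G\dot q\rangle=-\frac1\mu\Big\langle\dot z,\frac d{dt}\nabla\Psi(z)\Big\rangle\le-\frac c\mu\|\dot z\|^2.$$
For the last step, apply strong monotonicity of $\nabla\Psi$ to $z(t+\delta)$ and $z(t)$, divide by $\delta^2$, and let $\delta\to0$. ∎

**Proof of Proposition 11.** Choosing $W=U$ in (4) gives $V(U,N)\ge\phi(U)$. With (5), this is the first inequality. If $M$ maximizes $f(W,\cdot)$, then $\dot M=0$, and so $L(z)\le f(z)=\phi(W)$.

Let $z^\star\in\mathcal D$ be an equilibrium. By strong concavity, $M^\star$ is the unique maximizer of $f(W^\star,\cdot)$. Hence $L(z^\star)=\phi(W^\star)$.

Fix a small $\epsilon>0$. For $W$ near $W^\star$, continuity shows that $f(W,M^\star)$ exceeds $f(W,M)$ for every $M$ with $\|M-M^\star\|=\epsilon$. By concavity, the global maximizer $M(W)$ lies inside this sphere. Thus $M(W)\to M^\star$ as $W\to W^\star$, and the local maximum in Definition 4 equals $\phi$ near $W^\star$. So $z^\star$ is local minimax exactly when $W^\star$ locally minimizes $\phi$.

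If $W^\star$ locally minimizes $\phi$, the first inequality and continuity of $X$ give $L(z)\ge L(z^\star)$ near $z^\star$. Conversely, if $z^\star$ locally minimizes $L$, then $\phi(W)\ge L(W,M(W))\ge\phi(W^\star)$ near $W^\star$. ∎

## B Proofs for Section 3.2

**Proof of Theorem 12.**

*Step 1: the weights are bounded.* Compare the maximizer $y$ in (1) with $sy$, use $\rho(sy)\le s\rho(y)$, and let $s\uparrow1$. This gives $y^\top Wx\ge y^\top My$, and hence $\langle W,H\rangle\ge\operatorname{tr}MC$. The quantity $D=\|W\|^2-\gamma^{-1}\operatorname{tr}M^2$ therefore satisfies
$$\tfrac12\dot D=\langle W,H\rangle-\operatorname{tr}MC-\langle W,WB\rangle+\operatorname{tr}M^2\ge-\beta D.$$
So $D(t)\ge-|D(0)|$.

Let $R$ be the maximum of $\|W\|$ on an interval $[0,t_1]$ of existence. On that interval $\operatorname{tr}M\le K(1+R)$, with $K$ independent of $t_1$. Put $b=\lambda_{\min}(B)$. Since $C=M+\dot M/\gamma$, integration by parts gives
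$$\int_0^te^{-b(t-s)}\operatorname{tr}C(s)\,ds\le K(1+R).$$
Also $\|H\|^2\le\operatorname{tr}A\cdot\operatorname{tr}C$. Variation of constants and the Cauchy–Schwarz inequality yield
$$\|W(t)\|\le\|W(0)\|+\int_0^te^{-b(t-s)}\|H(s)\|\,ds\le K\sqrt{1+R}.$$
Hence $R$ is bounded independently of $t_1$. Since $M(t)\succeq e^{-\gamma t}M(0)$, the solution cannot leave $\mathcal D$ in finite time. It is therefore global and bounded.

*Step 2: limit points are equilibria.* Along the solution,
$$h\le\langle W,H\rangle\le K\sqrt{\operatorname{tr}C},\qquad \|\dot W\|^2\le K(1+\operatorname{tr}C),\qquad \|\dot M\|^2\ge\frac{(\operatorname{tr}C)^2}K-K.$$
So $L$ is bounded below, and Proposition 10 gives $\int_0^\infty\|\dot z\|^2dt<\infty$.

Suppose $z(t_j)\to z^\star$ with $t_j\to\infty$. The integral of $\|\dot z\|^2$ over $[t_j,t_j+1]$ tends to zero. We can therefore pick $s_j$ in that interval with $\dot z(s_j)\to0$ and $z(s_j)\to z^\star$. Then $T(z(s_j))\to z^\star$, and (5) gives $\nabla V(z^\star)=0$. Thus $z^\star$ is an equilibrium, and $L(z(t))$ decreases to $L^\star=V(z^\star)$.

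*Step 3: convergence.* If $h$ is semialgebraic, so is $V$, by (4). There are then a neighborhood $\mathcal U$ of $z^\star$ and $\theta\in(0,1)$ such that
$$|L(z)-L^\star|^\theta\le K\|X(z)\|\quad\text{whenever }z\in\mathcal U\cap\mathcal D\text{ and }|L(z)-L^\star|\le1.\tag{6}$$
Indeed, if $\|X(z)\|$ is below a small constant, then $T(z)$ is close to $z^\star$, and (6) follows from Fact 5 and (5). Otherwise (6) holds once $K$ is large.

While the trajectory is in $\mathcal U$ and $0<L-L^\star\le1$, Proposition 10 and (6) give
$$\|\dot z\|\le-K\frac d{dt}(L-L^\star)^{1-\theta}.\tag{7}$$
If $L$ reaches $L^\star$, the trajectory is constant from then on. Otherwise, its length from time $t_j$ until it exits $\mathcal U$ is at most $K(L(z(t_j))-L^\star)^{1-\theta}$, which tends to zero. For large $j$ it therefore never exits. It has finite length and converges to $z^\star$. ∎

**Proof of Theorem 13.** Inequalities (6) and (7) hold near any equilibrium. Choose a small compact neighborhood of $z^\star$ in $\mathcal U\cap\mathcal D$ on which $|L-L^\star|\le1$.

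*(2) implies (1).* By Proposition 11, we may assume $L\ge L^\star$ on this neighborhood. A trajectory that reaches the level $L^\star$ in its interior stops there, by Proposition 10. By (7), a trajectory from $z_0$ travels at most $K(L(z_0)-L^\star)^{1-\theta}$ before leaving the neighborhood. This bound tends to zero as $z_0\to z^\star$, which proves stability.

*(1) implies (2).* A trajectory from $z_0$ near $z^\star$ stays in the neighborhood and converges to an equilibrium there. By (6), that equilibrium has energy $L^\star$. So $L(z_0)\ge L^\star$, and Proposition 11 applies.

*(2) is equivalent to (3).* Let $y\in L^2$ have correlations $H$ and $C$. Inserting $y$ in the supremum defining $h$ and completing squares gives
$$f(W,M)\le S(y)+\tfrac12\|(W-HB^{-1})B^{1/2}\|^2-\tfrac12\|M-C\|^2,$$
with equality for $y=y_z$. At $z=(W,M(W))$ we have $M=C$. Hence
$$\phi(HB^{-1})\le S(y),\qquad S\big(y_{(W,M(W))}\big)\le\phi(W)\quad\text{for $W$ near $W^\star$}.$$
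At the equilibrium, $HB^{-1}=W^\star$ and both inequalities are equalities. The map $y\mapsto H$ is continuous on $L^2$, and $W\mapsto y_{(W,M(W))}$ is continuous at $W^\star$. So $y_{z^\star}$ locally minimizes $S$ exactly when $W^\star$ locally minimizes $\phi$. By Appendix A, the latter is condition (2). ∎

**Proof of Proposition 14.** We have $L=f-\frac1{2\mu}\langle\nabla f,G^{-1}\nabla f\rangle$. At $z^\star$ this gives $\nabla L=0$ and
$$\nabla^2L=\nabla^2f-\frac1\mu\nabla^2f\,G^{-1}\nabla^2f=-\frac1\mu\nabla^2\Psi\cdot DX.$$
The reply $M(W)$ is smooth near $W^\star$ by the implicit function theorem. Moreover $L(W,M(W))\le\phi(W)$, with equality at $W^\star$. So a negative direction of $\nabla^2\phi$ produces a negative direction of $\nabla^2L$.

Since $\nabla^2\Psi\succ0$, the operator $DX$ is similar to
$$-\mu(\nabla^2\Psi)^{-1/2}\,\nabla^2L\,(\nabla^2\Psi)^{-1/2}.$$
This operator is self-adjoint and has a positive eigenvalue. ∎

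## C Proofs for Section 3.3

On $\mathcal D$ we now have $h=\frac12\operatorname{tr}(M^{-1}WAW^\top)$. Its second derivative in a direction $\xi=(\Xi,\Upsilon)$ is
$$\langle\xi,\nabla^2h\,\xi\rangle=\operatorname{tr}(M^{-1}\Theta A\Theta^\top),\qquad \Theta=\Xi-\Upsilon M^{-1}W.\tag{8}$$

**Proof of Lemma 16.** The limit exists by Theorem 12. Fix $M(0)$, and regard the solution $z_t=(W_t,M_t)$ as a smooth function of $W_0=W(0)$. We show that $W_0\mapsto W_t$ is injective, and that it expands volume without bound wherever the limit is singular.

*Injectivity.* The flow can be written $G\dot z=\nabla\Psi(z)-\mu Gz$. By monotonicity of $\nabla\Psi$, the difference $\Delta$ of two solutions satisfies
$$\frac d{dt}\langle\Delta,G\Delta\rangle\ge-2\mu\langle\Delta,G\Delta\rangle.$$
For distinct $W_0$ and equal $M(0)$, this form starts positive, so it stays positive. In particular, the $W$-component of $\Delta$ never vanishes.

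*Volume growth.* Let $P_t$ and $J_t$ be the derivatives of $z_t$ and $W_t$ with respect to $W_0$. Put $g_t=P_t^*GP_t$, a self-adjoint operator on a space of dimension $kn$. Then
$$g_0=I,\qquad \dot g_t=2P_t^*\,\nabla^2\Psi\,P_t-2\mu g_t.$$
Thus $g_t\succ0$. By the definition of $G$, also $g_t\preceq J_t^*J_t$. So $J_t$ is invertible and $(\det J_t)^2\ge\det g_t$.

The trace of a positive semidefinite operator bounds each of its Rayleigh quotients. Hence, for every nonzero $\xi$ in the range of $P_t$,
$$\frac d{dt}\log\det g_t\ge2\,\frac{\langle\xi,\nabla^2\Psi\,\xi\rangle}{\langle\xi,G\xi\rangle}-2\mu kn.$$
Let $v$ be a unit eigenvector of $M_t$ for its least eigenvalue. Since $k<n$, there is a unit vector $e$ with $W_te=0$. Since $J_t$ is invertible, the range of $P_t$ contains a vector $\xi$ with $\Xi=ve^\top$.

For this $\xi$ we have $0<\langle\xi,G\xi\rangle\le1$, and $\Theta e=v$ in (8). Using $\nabla^2\Psi\succeq\nabla^2h$ and $A\succeq\lambda_{\min}(A)ee^\top$, we obtain
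$$\frac d{dt}\log\det g_t\ge\frac{2\lambda_{\min}(A)}{\lambda_{\min}(M_t)}-2\mu kn.$$
If $M_t$ has a singular limit, it follows that $|\det J_t|\to\infty$.

*Conclusion.* Let $\mathcal N_R$ be the Borel set of $W_0$ for which the limit is singular and $\sup_t\|W_t\|\le R$. By injectivity and change of variables,
$$\int_{\mathcal N_R}|\det J_t|\,dW_0\le\operatorname{vol}\{W:\|W\|\le R\}\quad\text{for all }t.$$
Fatou's lemma shows that $\mathcal N_R$ is null. Every solution is bounded, so taking the union over integers $R$ proves the lemma. ∎

**Proof of Theorem 15.** By Theorem 12, Lemma 16 and Fubini's theorem, almost every solution converges to an equilibrium in $\mathcal D$.

For $W$ of full row rank, the reply is $M(W)=(WAW^\top)^{1/3}$, and
$$\phi(W)=\tfrac12\operatorname{tr}WBW^\top-\tfrac34\operatorname{tr}\big[(WAW^\top)^{2/3}\big].$$
The payoff and the flow are invariant under $(W,M)\mapsto(OW,OMO^\top)$ for orthogonal $O$. At an equilibrium we may thus assume $M=\operatorname{diag}(m_1,\dots,m_k)$, with $m_1\ge\dots\ge m_k$.

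If the equilibrium is not principal, (3) provides $\sigma>m_k$ and a vector $e$ with
$$Ae=\sigma Be,\qquad e^\top Be=1,\qquad WBe=0.$$
Add $\epsilon e^\top$ to the last row of $W$. This increases $\operatorname{tr}WBW^\top$ by $\epsilon^2$. It changes $WAW^\top=M^3$ only by adding $\epsilon^2\sigma$ to the last diagonal entry. Hence $\phi$ changes by
$$\tfrac12(1-\sigma/m_k)\,\epsilon^2+O(\epsilon^4).$$
The leading coefficient is negative. So the equilibrium is not local minimax, and by Proposition 14 its Jacobian has a positive eigenvalue. Fact 6, applied to the time-one map on $\mathcal D$, shows that all such equilibria together attract a null set. This proves the first assertion.

Every principal equilibrium has energy $-\frac14\sum_{i\le k}\sigma_i^2$. By the first assertion and Proposition 10, $L$ is at least this value almost everywhere on $\mathcal D$, and hence everywhere by continuity. Principal equilibria therefore minimize $L$. By Proposition 11 they are local minimax points.

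Finally, at a principal equilibrium, choose $e$ with $Ae=\sigma_1Be$ and $e^\top Be=1$. Add $\epsilon e^\top$ to the last row of $W$, keeping $M$ fixed. Then $f$ changes by $\frac12(1-\sigma_1/\sigma_k)\epsilon^2$, which is negative if $\sigma_1>\sigma_k$. So $W$ does not locally minimize $f(\cdot,M)$. ∎

**Proof of Proposition 17.** Take $A=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with distinct entries. Every principal equilibrium is then an orthogonal image of the one with $M=\operatorname{diag}(\sigma_1,\dots,\sigma_k)$ and $W=(M\ \ 0)$.

Let $u,v,w$ be perturbations of $W_{12}$, $W_{21}$ and $M_{12}=M_{21}$, and put $r=\sigma_2/\sigma_1$. These coordinates span an invariant subspace of the linearized flow, on which
$$\dot u=r(u-w)-u,\qquad \dot v=r^{-1}(v-w)-v,\qquad \dot w=\gamma\big[r(u-w)+r^{-1}(v-w)-w\big].$$
The trace of this system is $(1-\gamma)(r+r^{-1})-2-\gamma$, which is positive for small $r$. Every principal equilibrium then has an eigenvalue with positive real part.

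The flow for $\gamma<1$ also exists for all positive times. On a finite interval, $M\succeq e^{-\gamma t}M(0)$ bounds $M^{-1}$. Gronwall's inequality then bounds $W$, and hence $M$. So Fact 6 applies to the time-one map. ∎

## D Proofs for Section 4

**Proof of Theorem 18(a).** By (3), the set $\mathcal A$ of principal equilibria is compact. Each of its points is stable, by Theorems 13 and 15. Trajectories starting near $\mathcal A$ therefore converge to equilibria near $\mathcal A$. These are principal, because (3) allows only finitely many spectra for $M$. So $\mathcal A$ is asymptotically stable, and its basin has full measure by Theorem 15.

Take $z_0$ in the basin and $\Lambda$ from Fact 7. Put $\mathcal Q=\{\Lambda\le\Lambda(z_0)+1\}$. We may assume that $\sum\eta_t^2$ is below any fixed positive constant, since otherwise the claim is vacuous for large $K$. While $z_t\in\mathcal Q$, the increment is $O(\eta_t)$, and
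$$\Lambda(z_{t+1})=\Lambda(z_t)+\eta_t\langle\nabla\Lambda,X\rangle(z_t)+\eta_t\zeta_t+O(\eta_t^2).$$
Here the $\zeta_t$ are bounded scalar martingale differences, which we set to zero after the first exit from $\mathcal Q$.

By Doob's inequality, all partial sums of $\sum\eta_t\zeta_t$ are below $1/2$ with probability at least $1-K\sum\eta_t^2$. The remainders total less than $1/2$, and the drift is nonpositive. On this event, the iterates never leave $\mathcal Q$.

The martingale converges almost surely, and $\Lambda\ge0$. So, almost surely on the same event, the drift terms are summable and $\Lambda(z_t)$ converges. Since $\sum\eta_t=\infty$, a subsequence of $z_t$ approaches $\mathcal A$. Hence $\Lambda(z_t)\to0$, and $z_t$ approaches $\mathcal A$. ∎

**Proof of Theorem 18(b).** Inputs and outputs are bounded, and each update is a convex combination. For large $R$, both the iteration and the flow therefore preserve the compact convex set
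$$\{z:\ \|W\|\le R,\ M\succeq0,\ \operatorname{tr}M\le R\}.$$
Strong convexity of $\rho$ makes $y_z$ and $X$ well defined and Lipschitz on this whole set, including where $M$ is singular.

By continuity, (5) and the integrated form of Proposition 10 extend to this set. So $L=V\circ T$ strictly decreases along nonconstant trajectories. The zeros of $X$ are critical points of $V$, hence equilibria, and $L$ takes finitely many values on them by Fact 5. Fact 8 completes the proof. ∎
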